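# When Does Keeping Only Positive Advantages Preserve the Policy Gradient? A Sharp Threshold in Deterministic Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

For learning deterministic policies, the Continuous Actor Critic (CAC) update keeps only the exploratory actions with a positive advantage. It has been justified by its agreement with the deterministic policy gradient as the exploration noise $\sigma$ vanishes. That justification assumes a smooth transition density, and we ask whether it holds when transitions are deterministic. For expanding closed-loop dynamics $f$ on the circle, we find a sharp threshold in the discount factor $\gamma$. If $\gamma\deg f<1$, the update tends to exactly half the gradient. If $\gamma\deg f>1$, then for an open and uniformly dense set of smooth rewards it diverges at an exactly determined rate $\sigma^{-\beta}$, in a direction that does not change when the reward is negated. This happens although the critic is exact, the gradient exists, and the stochastic policy gradient converges to it. We then prove that learning a median in place of a mean restores the gradient for every discount factor, for expanding and for volume-preserving systems of any dimension. Finally, we give a smooth problem in which CAC converges almost surely to the worst policy.

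## 1 Introduction

Several successful actor-critic methods reinforce good actions and ignore bad ones. Van Hasselt and Wiering [2007] introduced this idea for continuous actions with the Continuous Actor Critic Learning Automaton (CACLA) and its variant CAC. Zimmer et al. [2016] extended it to batch learning with neural networks. Zimmer and Weng [2019] built their algorithm PeNFAC on the CAC update, and related rules are used by Srinivasan et al. [2018] and Jesson et al. [2024].

The theoretical support for these rules relies on regularity. Zimmer and Weng [2019, Lemma 4.1] compare CAC with the deterministic policy gradient (DPG) of Silver et al. [2014]. In a fixed state and for vanishing exploration, they state that each coordinate of the DPG update is multiplied by a factor $g^+\in[0,1]$. They assume a smooth transition density, which a deterministic simulator does not have. Jesson et al. [2024] relate the positive-advantage update to the value function up to an additive term, which they control through a Lipschitz constant of the value function.

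With deterministic transitions, such regularity can fail. Cai et al. [2018] prove that the DPG exists when the discount factor is small compared with the Jacobian of the dynamics. For larger discount factors, value functions may be only Hölder continuous [Wang et al., 2023; Harder and Peitz, 2024], and Gaussian exploration smooths them at the scale of the noise [Wang et al., 2024]. A rough value function does not prevent the *expected* return from being differentiable, because the oscillations can cancel across states. In dynamical systems this is known as linear response [Ruelle, 1997].

In this work, we ask whether this cancellation survives the removal of negative advantages. To our knowledge, the question has not been considered. It isolates the effect of the sign test, since we study problems in which 1) the critic is exact, 2) the return is differentiable, and 3) the stochastic policy gradient (SPG) converges to its derivative.

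We first locate the discount factor at which CAC stops following the gradient, and determine the order of the drift that replaces it. We then show that the cause is the use of a *mean* to separate good actions from bad ones, and that any quantile removes the drift. Quantile thresholds are familiar from risk-sensitive and percentile-based methods [Tamar et al., 2015; Petersen et al., 2021; Neumann et al., 2023]. What is new here is that they recover the ordinary gradient in a regime where the mean does not. Finally, we show on an example that the drift can decide the outcome of learning.

## 2 Background

The state space is the torus $\mathbb T^n=(\mathbb R/\mathbb Z)^n$ and the action space is $\mathbb R^m$. Transitions are deterministic:
$$s'=F(s)+Ba,$$
where $F$ is smooth and $B$ is a matrix. The reward $R(s,a)$ is smooth, and it is bounded together with its derivatives. The initial density $T_0$ is smooth and positive, and $\gamma\in(0,1)$.

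The deterministic policy $\mu=\mu_\theta$ is smooth in $(\theta,s)$. We treat one coordinate of the parameter at a time, so $\theta$ is a scalar. We write
$$\varphi=\partial_\theta\mu_\theta,\qquad f(s)=F(s)+B\mu(s),\qquad r(s)=R(s,\mu(s)).$$
The exploratory policy $\pi$ plays $\mu(s)+\sigma Z$, where $Z$ is standard Gaussian and $0<\sigma\le1$. Its value function is $V_\sigma$, its advantage function is $A^\pi$, and its discounted state density, of mass $1/(1-\gamma)$, is $d_\sigma$. The functions $V_0$ and $d_0$ are those of $\mu$, and $J=\int T_0V_0$. By truncating the horizon, one sees that $V_\sigma\to V_0$ uniformly and $d_\sigma\to d_0$ weakly.

We use the following condition.

**(H)** The map $f$ is a local diffeomorphism, and the densities $d_\sigma$ are Lipschitz uniformly in $\sigma$.

**Lemma 2.1.** *Condition (H) holds, and $d_\sigma$ is bounded below by a positive constant, in each of these cases:*

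1. *$f$ is expanding, that is, $\sup_s\|Df(s)^{-1}\|<1$;*
2. *$f$ is a volume-preserving diffeomorphism and $T_0$ is uniform.*

This is standard, and Appendix A.1 recalls the proof. The second case places no restriction on how chaotic $f$ is.

For a circle map with $f'>1$, we also use the operators
$$\mathcal L_\beta h(y)=\sum_{f(x)=y}f'(x)^{-\beta}h(x).$$
By the Ruelle–Perron–Frobenius theorem [Baladi, 2000], $\mathcal L_\beta$ has a positive continuous eigenfunction, with eigenvalue $e^{P(\beta)}$. The pressure $P$ is continuous and strictly decreasing, with $P(0)=\log\deg f$ and $P(1)=0$. The number $\log\deg f$ is the topological entropy of $f$.

## 3 Algorithms

Given a critic $U$, the one-step target of the action $\mu(s)+\sigma z$ is
$$Y(s,z)=R(s,\mu(s)+\sigma z)+\gamma U(f(s)+\sigma Bz).$$

### 3.1 Stochastic Policy Gradient

The expected SPG update is
$$G^{\rm SPG}_\sigma(U)=\frac1\sigma\int d_\sigma(s)\,\mathbb E\big[Y(s,Z)\,\varphi(s)\cdot Z\big]\,ds .$$
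For $U=V_\sigma$, it is the derivative of the return of $\pi$ [Sutton et al., 1999], and we write it $G^{\rm SPG}_\sigma$.

### 3.2 Continuous Actor Critic

Keeping only the part of the target that exceeds a threshold $b(s)$ gives
$$G_\sigma(U,b)=\frac1\sigma\int d_\sigma(s)\,\mathbb E\big[(Y(s,Z)-b(s))^+\,\varphi(s)\cdot Z\big]\,ds .$$
CAC with an exact critic is $G^{\rm CAC}_\sigma=G_\sigma(V_\sigma,V_\sigma)$. In this case the temporal difference (TD) error $Y-b$ equals $A^\pi$. In the notation of Zimmer and Weng [2019], $G^{\rm CAC}_\sigma=-\sigma^{-2}\int d_\sigma\Delta_{\rm CAC}$, which is their update written as an ascent direction on the scale of SPG.

Since $x^+=(x+|x|)/2$, we have
$$G^{\rm CAC}_\sigma=\tfrac12G^{\rm SPG}_\sigma+\tfrac12H_\sigma,\qquad H_\sigma=\frac1\sigma\int d_\sigma\,\mathbb E\big[|A^\pi(s,\mu(s)+\sigma Z)|\,\varphi\cdot Z\big]\,ds. \tag{1}$$
Negating the reward negates $G_\sigma^{\rm SPG}$ and leaves $H_\sigma$ unchanged.

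## 4 Discussions

### 4.1 SPG

We first record that there is a gradient to be recovered. The following is a discounted form of linear response.

**Lemma 4.1.** *Under (H), for every $\gamma$, the derivative $\partial_\theta J$ exists and $G^{\rm SPG}_\sigma\to\partial_\theta J$ as $\sigma\to0$.*

The proof is in Appendix A.1. It does not require $V_0$ to be differentiable anywhere.

### 4.2 CAC

If the advantage is linear to first order in the noise, the identity $\mathbb E[(g\cdot Z)^+Z]=g/2$ shows that the factor $g^+$ can be taken equal to $1/2$ in every state. Our main result determines when the overall update has this limit.

**Theorem 4.2.** *Let $n=m=1$ and $B=1$. Assume that $f'>1$ and $\varphi>0$.*

*(i) If $\gamma\deg f<1$, then $G^{\rm CAC}_\sigma\to\frac12\partial_\theta J$ for every reward.*

*(ii) If $\gamma\deg f>1$, let $\beta\in(0,1)$ solve $P(\beta)=-\log\gamma$. Then $G^{\rm CAC}_\sigma=O(\sigma^{-\beta})$ for every reward. Moreover, there are two sets $\mathcal R_+,\mathcal R_-\subset C^\infty(\mathbb T)$ such that*
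$$\liminf_{\sigma\to0}\ \pm\,\sigma^\beta G^{\rm CAC}_\sigma>0\qquad\text{whenever } r\in\mathcal R_\pm .$$
*Each set is open for the $C^1$ norm, dense for the uniform norm, and invariant under $r\mapsto-r$.*

The proof is in Appendices A.2–A.5. The assumption $\varphi>0$ holds, for instance, when $\theta$ is the bias of a linear output layer.

Above the threshold, an arbitrarily small uniform change of the reward can therefore make CAC diverge in either direction, as $\sigma\to0$. By (1), the updates for $R$ and $-R$ then have a ratio tending to one. To leading order, the algorithm behaves identically whether it is asked to maximize or to minimize.

If $f'\equiv N$, then $\beta=1+\log\gamma/\log N$, which is about $0.985$ for $N=2$ and $\gamma=0.99$. If $f$ is nonlinear, then $\deg f=\int f'<\max f'$, so part (i) extends beyond the usual condition $\gamma\max f'<1$ for a Lipschitz value function.

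The mechanism can be read from identity (6) of Appendix A.1. On the circle it gives
$$G^{\rm CAC}_\sigma=\int d_\sigma(s)\,p_\sigma(s)\Big(\frac{\varphi(s)}{f'(s)}V_\sigma'(s)+e(s)\Big)ds+o(1), \tag{2}$$
where $e$ is a fixed smooth function and $p_\sigma(s)$ is the probability of a positive advantage in state $s$. SPG satisfies the same formula with $p_\sigma\equiv1$, and the large oscillations of $V'_\sigma$ then integrate out. In CAC, $p_\sigma$ depends on the local skewness of the targets and oscillates at the same scale as $V'_\sigma$. The theorem shows that their correlation can dominate the update.

## 5 Extension to a Median Critic

### 5.1 Thresholds that Preserve the Gradient

Formula (2) suggests keeping the same fraction of actions in every state. For $p\in(0,1)$, define the quantile threshold
$$b^p(s)=\inf\{c:\mathbb P(Y(s,Z)>c)\le p\}.$$
Another natural threshold is the target of the unperturbed action, $b^\mu(s)=Y(s,0)$.

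**Theorem 5.1.** *Assume (H), with any $n$, $m$ and $\gamma$. Let $U_\sigma$ be continuous critics, let $b^p$ and $b^\mu$ be formed from their targets, and set $\epsilon=\limsup_{\sigma\to0}\|U_\sigma-V_0\|_\infty$. Then*
$$\limsup_{\sigma\to0}\big|G_\sigma(U_\sigma,b^p)-p\,\partial_\theta J\big|\le C\epsilon,\qquad
\limsup_{\sigma\to0}\big|G_\sigma(U_\sigma,b^\mu)-\tfrac12\partial_\theta J\big|\le C\epsilon,$$
*where $C$ does not depend on the critics.*

The proof is in Appendix A.6. For the exact critic, $\epsilon=0$. With that critic, the mean, the median and $b^\mu$ all converge uniformly to $V_0$, yet only the mean produces the drift of Theorem 4.2.

### 5.2 Practical Algorithm

A single critic can supply both the targets and the threshold. Consider the equation
$$U(s)=\operatorname{median}\big[R(s,\mu(s)+\sigma Z)+\gamma U(f(s)+\sigma BZ)\big], \tag{3}$$
where the median is the threshold $b^{1/2}$.

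**Corollary 5.2.** *Under (H), equation (3) has a unique continuous solution $U_\sigma$, and $G_\sigma(U_\sigma,U_\sigma)\to\frac12\partial_\theta J$ for every $\gamma$.*

Medians are fitted with the absolute loss [Koenker and Bassett, 1978; Dabney et al., 2018]. The corresponding change to CAC is to move the critic by the *sign* of the TD error, keeping the actor update as it is. The corollary concerns the fixed point of this critic. We do not analyze its training.

## 6 Example

Fix any $\gamma\in(0,1)$ and an integer $N>1/\gamma$. On the circle, take the transitions $s'=Ns+a$, a uniform initial state, and the policies $\mu_\theta\equiv\theta$ with $\theta\in[0,1]$. Choose $r_*$ in the set $\mathcal R_+$ associated with $\theta=0$, and let
$$R(s,a)=r_*\Big(s+\frac a{N-1}\Big)+\cos\pi a .$$
Every state of the trajectory is uniformly distributed, so
$$J=\frac{\int r_*+\cos\pi\theta}{1-\gamma}.$$
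The term $r_*$ adds the same constant to the return of every policy. The best policy is $\theta=0$ and the worst is $\theta=1$.

We run CAC with the exact critic:
$$\theta_{k+1}=\Pi_{[0,1]}\big(\theta_k+\alpha_k\,\delta_k^+\,(a_k-\theta_k)\big).$$
Here $s_k$ is a fresh sample from the normalized discounted distribution, $a_k\sim\mathcal N(\theta_k,\sigma^2)$, and $\delta_k$ is the TD error. The deterministic step sizes $\alpha_k>0$ satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

**Corollary 6.1.** *There is $\sigma_0>0$ such that, for every $\sigma\le\sigma_0$ and every initialization, $\theta_k\to1$ almost surely. The same holds with $-R$ in place of $R$.*

The proof is in Appendix A.7. By Corollary 5.2, the expected update with the median critic tends instead to $-\pi\sin(\pi\theta)/(2(1-\gamma))$, which points toward the best policy throughout $(0,1)$.

## 7 Conclusion

For expanding circle dynamics, we showed that CAC recovers half the policy gradient when the discount rate $-\log\gamma$ exceeds the topological entropy. When it is smaller, a drift that ignores the sign of the reward can take over. A quantile threshold, or a comparison with the unperturbed action, removes this drift in any dimension under (H).

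Our divergence result concerns one-step TD errors and orientation-preserving expanding circle maps. The rewards that produce it are obtained by a duality argument, and we prove their density only for the uniform norm. The critical case $\gamma\deg f=1$, the $\lambda$-returns used in PeNFAC, and the size of the effect on locomotion benchmarks are left for future work.

## A Proofs

Constants $C$ and $c>0$ may change from line to line and never depend on $\sigma$. We write $P_\sigma u(y)=\mathbb E\,u(y+\sigma BZ)$.

### A.1 The gradient without differentiating the value function

**Proof of Lemma 2.1.** The state density evolves by $h\mapsto P_\sigma\mathcal Lh$, where $\mathcal Lh(y)=\sum_{f(x)=y}h(x)/|\det Df(x)|$. In the second case, it stays uniform.

In the first case, let $\|Df^{-1}\|\le1/\lambda<1$. Differentiating along the inverse branches gives
$$\|\nabla\log\mathcal Lh\|_\infty\le(\|\nabla\log h\|_\infty+C)/\lambda .$$
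For $a$ large, the cone $\{h>0:|\nabla h|\le ah\}$ therefore contains $T_0$ and is preserved by $\mathcal L$. It is also preserved by convolution. Probability densities in this cone are uniformly Lipschitz and uniformly bounded below. ∎

**Proof of Lemma 4.1.** Define
$$v=Df^{-1}B\varphi,\qquad e=\varphi\cdot\partial_aR(\cdot,\mu)-v\cdot\nabla r,\qquad I_\sigma(u)=\int d_\sigma e-\int\operatorname{div}(d_\sigma v)\,u .$$
By (H), $d_\sigma\to d_0$ uniformly and $d_0$ is Lipschitz. The functions $\operatorname{div}(d_\sigma v)$ are uniformly bounded and converge weak-$*$ to $\operatorname{div}(d_0v)$. Hence
$$|I_\sigma(u)-I_0(V_0)|\le C\|u-V_0\|_\infty+o(1), \tag{4}$$
where the $o(1)$ term does not depend on $u$.

We show that $\partial_\theta J=I_0(V_0)$. Let a superscript $h$ refer to the deterministic policy with parameter $\theta+h$. The performance difference identity [Kakade and Langford, 2002] gives
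$$J^h-J=\int d_0\,\big(r^h-r+\gamma V^h\circ f^h-\gamma V^h\circ f\big).$$
The lift of $f$ is a diffeomorphism of $\mathbb R^n$. Thus, for small $h$, we can write $f^h=f\circ\Phi_h$, where $\Phi_h$ is a diffeomorphism of the torus, $\Phi_0$ is the identity, and $\partial_h\Phi_h|_{h=0}=v$.

Since $d_0$ is Lipschitz, $((\Phi_h)_*d_0-d_0)/h\to-\operatorname{div}(d_0v)$ boundedly and almost everywhere. Also $V^h\to V_0$ uniformly. Therefore
$$\partial_\theta J=\int d_0\,\varphi\cdot\partial_aR-\gamma\int\operatorname{div}(d_0v)\,V_0\circ f=I_0(V_0),$$
where the last step uses $\gamma V_0\circ f=V_0-r$.

For a smooth critic $U$, the chain rule and $Df\,v=B\varphi$ give
$$\sigma^{-1}\varphi\cdot\nabla_zY=v\cdot\nabla_sY+e+O(\sigma|z|).$$
The terms involving $\nabla U$ agree exactly, so the remainder does not depend on $U$. Integrating by parts in $z$ and then in $s$, we obtain
$$G^{\rm SPG}_\sigma(U)=I_\sigma(\mathbb E\,Y)+O(\sigma). \tag{5}$$
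This extends to continuous $U$ by uniform approximation. For $U=V_\sigma$ we have $\mathbb E\,Y=V_\sigma$, and (4) concludes the proof. ∎

**An identity for thresholds.** Let $U$ be smooth and $b$ Lipschitz. Let $\chi(s,z)\in[0,1]$ be measurable, equal to $1$ where $Y>b$ and to $0$ where $Y<b$. Set $p(s)=\mathbb E\,\chi(s,Z)$.

The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Hence $\nabla(Y-b)^+=\chi\nabla(Y-b)$ almost everywhere, in both $s$ and $z$. The same two integrations by parts give
$$G_\sigma(U,b)=\int d_\sigma\,p\,(v\cdot\nabla b+e)-\int\operatorname{div}(d_\sigma v)\,\mathbb E(Y-b)^++O(\sigma), \tag{6}$$
with a remainder bounded independently of $U$ and $b$. On the circle, $V_\sigma$ is smooth for $\sigma>0$. Taking $U=b=V_\sigma$ gives (2), because $\mathbb E(Y-b)^+\to0$ uniformly.

### A.2 Reduction on the circle and proof of Theorem 4.2(i)

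Identify $f$ with its lift to $\mathbb R$, and let $1<\lambda\le f'\le\Lambda$. Set
$$Ku=(P_\sigma u)\circ f,\qquad \mathcal V_\sigma=\sum_{k\ge0}\gamma^kK^k .$$
Then $V_\sigma=\mathcal V_\sigma r_\sigma$, where $r_\sigma(s)=\mathbb E\,R(s,\mu(s)+\sigma Z)$ tends to $r$ in $C^1$.

For $u$ on the circle or on the line, define
$$a_\sigma[u](y,z)=u(y+\sigma z)-P_\sigma u(y),\qquad [u]_\sigma=\frac1\sigma\int\mathbb E\big|Z\,a_\sigma[u](y,Z)\big|\,dy .$$
This seminorm does not increase under periodization. Writing $P_\sigma u$ as an expectation over an independent copy of $Z$ gives
$$[u]_\sigma\le2\min\big(\|u'\|_1,\ \|u\|_1/\sigma\big). \tag{7}$$

The advantage is $\gamma a_\sigma[V_\sigma](f(s),z)+O(\sigma(1+|z|))$. Let $\rho_\sigma=\mathcal L(d_\sigma\varphi)$. By Lemma 2.1, these functions are uniformly Lipschitz and lie between two positive constants. Changing variables in (1), we get
$$H_\sigma=\gamma\,\Gamma_\sigma(V_\sigma)+O(1),\qquad\Gamma_\sigma(u)=\frac1\sigma\int_{\mathbb T}\rho_\sigma(y)\,\mathbb E\big[Z\,|a_\sigma[u](y,Z)|\big]\,dy. \tag{8}$$
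Moreover,
$$|\Gamma_\sigma(u)-\Gamma_\sigma(\tilde u)|\le C[u-\tilde u]_\sigma. \tag{9}$$

Suppose that $\gamma\deg f<1$. We have $\|(Ku)'\|_1\le\deg f\,\|u'\|_1$, and $K^kr_\sigma\to r\circ f^k$ in $C^1$ for each $k$. By dominated convergence, $V_\sigma\to V_0$ in $W^{1,1}$.

For each $z$, it follows that $\sigma^{-1}A^\pi(s,\mu(s)+\sigma z)$ converges in $L^1(ds)$ to $z\,(\partial_aR+\gamma V_0'\circ f)$, with norms at most $C(1+|z|)$. Since $\mathbb E[Z|Z|]=0$, we get $H_\sigma\to0$. Part (i) follows from (1) and Lemma 4.1. ∎

In Appendices A.3–A.5, we assume $\gamma\deg f>1$ and take $\beta$ as in the theorem. We first design a single bump with a positive drift. We then show that the copies of this bump in the value function contribute additively.

### A.3 The drift of a single bump can be prescribed

Let $I=[\Lambda^{-1},(\lambda^2-1)^{-1/2}]$. For $g\in C_c^\infty(\mathbb R)$, $t>0$ and $\kappa\in I$, define
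$$g_{t,\kappa}(\xi)=\mathbb E\,g(t(\xi+\kappa Z)),\qquad\psi_g(t,\kappa)=\int_{\mathbb R}\mathbb E\big[Z\,|a_1[g_{t,\kappa}](y,Z)|\big]\,dy .$$
The function $\psi_g$ is continuous, and (7) gives
$$|\psi_g(t,\kappa)|\le[g_{t,\kappa}]_1\le2\min(\|g'\|_1,\|g\|_1/t). \tag{10}$$

We use two elementary facts. First, for disjoint sets $E_i$,
$$\Big|\,\big|\textstyle\sum_i a_i\big|-\sum_i|a_i|\mathbf 1_{E_i}\Big|\le\sum_i|a_i|\mathbf 1_{E_i^c}. \tag{11}$$
Second, since $(t,\kappa)\mapsto g_{t,\kappa}$ is continuous into $L^1$, for each $M>1$ we have
$$\tau_M(L):=\sup_{1/M\le t\le M,\ \kappa\in I}\ \int_{|y|>L}\mathbb E\big|Z\,a_1[g_{t,\kappa}](y,Z)\big|\,dy\longrightarrow0\quad(L\to\infty). \tag{12}$$

Set $w(t)=\min(t^{-\beta/2},t^{-(1+\beta)/2})$.

**Lemma A.1.** *For every continuous, compactly supported $h$ on $(0,\infty)$ and every $\eta>0$, there is $g\in C_c^\infty(\mathbb R)$ such that $|\psi_g(t,\kappa)-h(t)|\le\eta w(t)$ for all $t>0$ and $\kappa\in I$.*

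*Proof.* By (10), $\psi_g/w$ belongs to the space $C_0((0,\infty)\times I)$ of continuous functions vanishing at infinity. Let $\mathcal C$ be the closure of the set of these functions.

*The set $\mathcal C$ is a linear subspace.* We have $\psi_{ag}=|a|\psi_g$ and $\psi_{g(-\cdot)}=-\psi_g$. By (11) and (12),
$$\psi_{g+\tilde g(\cdot-L)}\to\psi_g+\psi_{\tilde g}\qquad(L\to\infty),$$
uniformly on compact sets. The bound (10) is uniform in $L$, so after division by $w$ the convergence holds in $C_0$.

*It is the whole space.* By the Hahn–Banach theorem, it suffices to show that a finite signed measure $\nu$ annihilating $\mathcal C$ is zero. For $\omega=(t,\kappa,y,z)$, consider the difference of Gaussian laws
$$\ell_\omega=\mathcal N\big(t(y+z),\,t^2\kappa^2\big)-\mathcal N\big(ty,\,t^2(1+\kappa^2)\big).$$
It satisfies $\ell_\omega(g)=a_1[g_{t,\kappa}](y,z)$.

Distinct values of $\omega$ give non-proportional measures. Indeed, distinct Gaussian laws are linearly independent, and the wider one in $\ell_\omega$ has coefficient $-1$. Proportional measures must therefore be equal. The two variances then determine $(t,\kappa)$, and the two means determine $(y,z)$.

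Let $d\mathfrak m=w(t)^{-1}\,\nu(dt,d\kappa)\,dy\;z\,\mathcal N(0,1)(dz)$. By (10), each function $\omega\mapsto\ell_\omega(g)$ is $|\mathfrak m|$-integrable. The assumption on $\nu$ reads
$$\int|\ell_\omega(g)|\,d\mathfrak m=0\qquad\text{for all }g\in C_c^\infty(\mathbb R).$$
We conclude by the equimeasurability argument for $L^1$ norms [Rudin, 1976], which we give in full.

Fix $g_0$. On the open set $\Omega_0=\{\omega:\ell_\omega(g_0)\ne0\}$, define the finite signed measure $\mathfrak m_0=|\ell_\omega(g_0)|\mathfrak m$ and the functions $X_g(\omega)=\ell_\omega(g)/\ell_\omega(g_0)$. Applying the last display to $g-ug_0$ shows that $\int|X_g-u|\,d\mathfrak m_0$ is constant in $u\in\mathbb R$. Its second distributional derivative is twice the image of $\mathfrak m_0$ under $X_g$, so this image is zero. In particular, $\int e^{iX_g}d\mathfrak m_0=0$ for every $g$.

Take a countable family $(g_j)$ that is uniformly dense in $C_c^\infty(\mathbb R)$. Since $X_g$ is linear in $g$, Fourier uniqueness shows that the image of $\mathfrak m_0$ under $\omega\mapsto(X_{g_j}(\omega))_j$ is zero. This map is continuous, and it is injective by non-proportionality. Every compact subset of $\Omega_0$ is thus the preimage of a compact set and has $\mathfrak m_0$-measure zero. Hence $\mathfrak m_0=0$.

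As $g_0$ ranges over the family $(g_j)$, the sets $\Omega_0$ cover all values of $\omega$. Therefore $\mathfrak m=0$, and so $\nu=0$. ∎

### A.4 The value function of a bump reward

Fix $g\in C_c^\infty(\mathbb R)$, a point $x_0$, and $\sigma\le\varepsilon\le1$. Let
$$r^\varepsilon(s)=\sum_{j\in\mathbb Z}g\Big(\frac{s-x_0-j}\varepsilon\Big),\qquad W=(\varepsilon/\sigma)^\beta .$$
A *node* is a pair $(k,x)$ with $k\ge0$, $x\in[0,1)$ and $f^k(x)\in x_0+\mathbb Z$. We denote it by $x$ and write $k_x=k$. Set
$$D_x=(f^k)'(x),\qquad t_x=\frac{\sigma D_x}\varepsilon,\qquad\kappa_x^2=\sum_{i=1}^k(f^i)'(x)^{-2}.$$
When $k\ge1$, we have $\kappa_x\in I$.

**Counting nodes.** With constants depending only on $f$ and $\gamma$,
$$\sum_{\Lambda^j\le t_x<\Lambda^{j+1}}\gamma^{k_x}\le C\Lambda^{j\beta}W\quad(j\in\mathbb Z),\qquad\sum_{1\le t_x<\Lambda}\gamma^{k_x}\ge cW. \tag{13}$$

To prove this, take a positive eigenfunction with $\gamma\mathcal L_\beta h_\beta=h_\beta$. Start a random backward orbit at $x_0$, moving from $y$ to a preimage $x$ with probability $\gamma f'(x)^{-\beta}h_\beta(x)/h_\beta(y)$. This orbit passes through the node $x$ with probability $\gamma^{k_x}D_x^{-\beta}h_\beta(x)/h_\beta(x_0)$.

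Along the orbit, $D_x$ starts at $1$ and is multiplied at each step by a factor in $[\lambda,\Lambda]$. For $u\ge1$, it therefore visits $[u,\Lambda u)$ at least once and at most $C$ times. So the sum of $\gamma^{k_x}$ over $u\le D_x<\Lambda u$ lies between $cu^\beta$ and $Cu^\beta$. For $1/\Lambda<u<1$, the upper bound follows from the case $u=1$, and for $u\le1/\Lambda$ the sum is empty. Taking $u=\Lambda^j\varepsilon/\sigma$ gives (13).

**The contribution of a node.** On the line, let $s_0=s$ and $s_{j+1}=f(s_j)+\sigma Z_j$, with independent standard Gaussians $Z_j$. For a node $(k,x)$, define
$$u_x(s)=\mathbb E\,g\Big(\frac{s_k-f^k(x)}\varepsilon\Big),\qquad\tilde u_x(s)=g_{t_x,\kappa_x}\Big(\frac{s-x}\sigma\Big).$$
Then $K^kr^\varepsilon$ is the periodization of $\sum_{k_x=k}u_x$. Write $C_g=C(\|g\|_1+\|g'\|_1)$, where $C$ depends only on $f$, $\gamma$, the bounds on $\rho_\sigma$, and a bounded interval containing the support of $g$.

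**Lemma A.2.** *If $k_x\le\sigma^{-1/2}$, then $[u_x]_\sigma\le C_g\min(1,1/t_x)$. If also $k_x\ge1$, then*
$$[u_x-\tilde u_x]_\sigma\le C_g(1+1/t_x)(\varepsilon+\sqrt\sigma).$$

*Proof.* Write $k=k_x$. For fixed noise, $s_0\mapsto s_k$ is an increasing bijection of $\mathbb R$. Hence $\|u_x'\|_1\le\|g'\|_1$.

Parametrize the trajectory by $\zeta=(s_k-f^k(x))/\varepsilon$, and set $e_j=s_j-f^j(x)$. The mean value theorem gives
$$e_j=\frac{e_{j+1}-\sigma Z_j}{f'(y_j)},$$
with $y_j$ between $s_j$ and $f^j(x)$. For $\zeta$ in the support of $g$, summing geometric series yields
$$\sum_{j<k}|e_j|\le C\Delta,\qquad\Delta=\varepsilon+\sigma\sum_{j<k}|Z_j| .$$
Since $\log f'$ is Lipschitz, for each $i\le k$ both $\prod_{j<i}f'(s_j)$ and $\prod_{j<i}f'(y_j)$ are within a factor $e^{C\Delta}$ of $(f^i)'(x)$. Because $k\sigma\le\sqrt\sigma$, Gaussian moment bounds give
$$\|e^{C\Delta}-1\|_{L^2}\le C'(\varepsilon+\sqrt\sigma).$$

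Changing variables from $s_0$ to $\zeta$ now gives $\|u_x\|_1\le C\|g\|_1\varepsilon/D_x$. With (7), this proves the first claim.

For the second claim, let $\xi(\zeta)=e_0/\sigma$. The recursion gives
$$\xi(\zeta)=\frac{\varepsilon\zeta}{\sigma\prod_{j<k}f'(y_j)}-\sum_{i<k}\frac{Z_i}{\prod_{j\le i}f'(y_j)} .$$
Compare it with
$$\tilde\xi(\zeta)=\frac\zeta{t_x}-\sum_{i<k}\frac{Z_i}{(f^{i+1})'(x)},$$
in which the sum has law $\mathcal N(0,\kappa_x^2)$. By the Cauchy–Schwarz inequality, on the support of $g$,
$$\mathbb E|\xi(\zeta)-\tilde\xi(\zeta)|\le C(1+1/t_x)(\varepsilon+\sqrt\sigma).$$
Both maps are increasing bijections. Writing $g$ as an integral of step functions gives
$$\|g\circ\xi^{-1}-g\circ\tilde\xi^{-1}\|_1\le\int|g'(\zeta)|\,|\xi(\zeta)-\tilde\xi(\zeta)|\,d\zeta .$$
The expectations of the two compositions are $u_x(x+\sigma\,\cdot)$ and $g_{t_x,\kappa_x}$. The claim follows from (7). ∎

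**The upper bound.** By (7), the late generations satisfy
$$\sum_{k>\sigma^{-1/2}}\gamma^k[K^kr^\varepsilon]_\sigma\le C\|r^\varepsilon\|_\infty. \tag{14}$$
For the others, Lemma A.2 and (13) give the bound $C_gW\sum_j\Lambda^{j\beta}\min(1,\Lambda^{-j})$. The series converges because $0<\beta<1$.

Any smooth periodic $u$ is of the form $r^1$, with $x_0=0$ and $g=\vartheta u$, where $\vartheta\in C_c^\infty$ is a fixed function whose integer translates sum to one. Hence
$$[\mathcal V_\sigma u]_\sigma\le C\sigma^{-\beta}\|u\|_{C^1}. \tag{15}$$
Combining (1), (8), (9), (15) and Lemma 4.1, and using $r_\sigma\to r$ in $C^1$, we obtain
$$G^{\rm CAC}_\sigma=\tfrac\gamma2\,\Gamma_\sigma(\mathcal V_\sigma r)+o(\sigma^{-\beta})=O(\sigma^{-\beta}). \tag{16}$$

### A.5 Proof of Theorem 4.2(ii)

Define
$$\mathcal R_\pm=\Big\{r\in C^\infty(\mathbb T):\liminf_{\sigma\to0}\pm\sigma^\beta\Gamma_\sigma(\mathcal V_\sigma r)>0\Big\}.$$
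These sets are invariant under $r\mapsto-r$, and they are $C^1$-open by (9) and (15). In view of (16), it remains to prove that they are dense. We treat $\mathcal R_+$. For $\mathcal R_-$, replace $h$ by $-h$ below.

**Step 1: choice of the bump.** Choose a non-periodic point $x_0$, which is possible because periodic points are countable. Choose a continuous, compactly supported $h\ge0$ with $h\ge1$ on $[1,\Lambda]$.

For $M\ge\Lambda$, let $X$ be the set of nodes with $1/M\le t_x\le M$. For fixed $M$ and $\varepsilon$ and small $\sigma$, all these nodes satisfy $1\le k_x\le\sigma^{-1/2}$. By (13),
$$\sum_x\gamma^{k_x}w(t_x)\le CW,\qquad\sum_{x\in X}\gamma^{k_x}h(t_x)\ge cW,\qquad\sum_{x\in X}\gamma^{k_x}\le CMW .$$
Apply Lemma A.1 with $\eta$ small enough. We obtain $g$ and $c_0>0$, both independent of $M$ and $\varepsilon$, such that
$$\sum_{x\in X}\gamma^{k_x}\rho_\sigma(x)\,\psi_g(t_x,\kappa_x)\ge c_0W. \tag{17}$$

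**Step 2: separation of the nodes.** We claim that, given $M$ and $L$, for small $\varepsilon$ the arcs of radius $L\sigma$ around the nodes of $X$ are disjoint.

Suppose that $(k,x)$ and $(k',x')$ belong to $X$, with $k\le k'$, and have lifts with $|x-x'|\le2L\sigma$. Then $|x-x'|\le2LM\varepsilon/D_x$. By the distortion estimate above, without noise, $(f^k)'$ is within a constant factor of $D_x$ on the interval that $f^k$ maps onto $[f^k(x)-1,f^k(x)+1]$. For small $\varepsilon$, this interval contains $x'$. Consequently,
$$|f^k(x')-f^k(x)|\le CLM\varepsilon,\qquad\lambda^{k'-k}\le\frac{D_{x'}}{(f^k)'(x')}\le CM^2 .$$

If $k'=k$, then $f^k(x')-f^k(x)$ is an integer of absolute value less than one, so the nodes coincide. If $k'>k$, then $f^k(x')$ is, on the circle, a preimage of $x_0$ of order between $1$ and $\log(CM^2)/\log\lambda$. These preimages form a finite set that does not contain $x_0$. None of them is within $CLM\varepsilon$ of $x_0$ when $\varepsilon$ is small, which proves the claim.

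**Step 3: summing the contributions.** We pass from $\mathcal V_\sigma r^\varepsilon$ to the sum (17) in three stages.

1. Discard the nodes outside $X$. By (9), (13), (14) and Lemma A.2, this changes $\Gamma_\sigma$ by at most $C_g(M^{-\beta}+M^{\beta-1})W+C\|r^\varepsilon\|_\infty$.
2. Replace $u_x$ by $\tilde u_x$ for each $x\in X$. By (9) and Lemma A.2, the change is at most $C_gM^2(\varepsilon+\sqrt\sigma)W$.
3. Apply (11) to the disjoint arcs of Step 2. On the arc around $x$, we have $\rho_\sigma=\rho_\sigma(x)+O(L\sigma)$. After the substitution $y=x+\sigma\xi$, this node contributes $\gamma^{k_x}\rho_\sigma(x)\psi_g(t_x,\kappa_x)$. By (10) and (12), the total error is at most $CM(\tau_M(L)+C_gL\sigma)W$.

Letting $\sigma\to0$, we obtain
$$\liminf_{\sigma\to0}\frac{\Gamma_\sigma(\mathcal V_\sigma r^\varepsilon)}W\ge c_0-C_g(M^{-\beta}+M^{\beta-1})-CM\tau_M(L)-C_gM^2\varepsilon .$$
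Choose $M$ large, then $L$ large, and then $\varepsilon$ small. The right-hand side is positive, so $r_*:=r^\varepsilon$ belongs to $\mathcal R_+$.

**Step 4: density.** Let $r_k=\gamma^kr_*\circ f^k$. Then
$$\mathcal V_\sigma r_k-\mathcal V_\sigma r_*=\gamma^k\mathcal V_\sigma(r_*\circ f^k-K^kr_*)-\sum_{j<k}\gamma^jK^jr_* .$$
For fixed $k$, the seminorm of the first term is $o(\sigma^{-\beta})$ by (15), and that of the second is $O(1)$ by (7). So $r_k$ and $r_*$ have the same lower limit $c_*>0$ in the definition of $\mathcal R_+$.

For any smooth $r$ and any $a>0$, (9) and (15) now give
$$\liminf_{\sigma\to0}\sigma^\beta\Gamma_\sigma\big(\mathcal V_\sigma(r+ar_k)\big)\ge ac_*-C\|r\|_{C^1}.$$
Fix $a$ so that the right-hand side is positive. Then $r+ar_k\in\mathcal R_+$ for every $k$, while $\|ar_k\|_\infty\to0$ as $k\to\infty$. ∎

### A.6 Quantile and unperturbed-action thresholds

**Proof of Theorem 5.1.** We may assume $\epsilon<\infty$. Let $\epsilon_\sigma=\|U_\sigma-V_0\|_\infty$. By the Bellman equation and the uniform continuity of $V_0$, there is a bounded nondecreasing function $\varpi$ with $\varpi(0^+)=0$ such that
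$$\sup_s|Y(s,z)-V_0(s)|\le\epsilon_\sigma+\varpi(\sigma|z|). \tag{18}$$
Choosing $c_p$ with $\mathbb P(|Z|>c_p)<\min(p,1-p)$, we deduce
$$\|b^p-V_0\|_\infty\le\epsilon_\sigma+\varpi(c_p\sigma). \tag{19}$$

*Quantile threshold.* Suppose first that $U_\sigma$ is smooth. Then $Y$ is Lipschitz in $s$, uniformly in $z$, so $b^p$ is Lipschitz. Since $\mathbb P(Y>b^p)\le p\le\mathbb P(Y\ge b^p)$, we can choose $\chi$ on $\{Y=b^p\}$ so that $\mathbb E\,\chi(s,Z)=p$ for every $s$. Identity (6) becomes
$$G_\sigma(U_\sigma,b^p)=p\,I_\sigma(b^p)-\int\operatorname{div}(d_\sigma v)\,\mathbb E(Y-b^p)^++O(\sigma).$$
For fixed $\sigma$, the left-hand side and the two explicit terms are continuous in the critic for the uniform norm, and the remainder is bounded independently of the critic. The formula therefore holds for continuous critics too. The first estimate now follows from (4), (18) and (19).

*Unperturbed action.* Let $D(s,z)=Y(s,z)-Y(s,0)$. As in (1),
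$$2G_\sigma(U_\sigma,b^\mu)=G^{\rm SPG}_\sigma(U_\sigma)+\tilde H_\sigma,\qquad\tilde H_\sigma=\frac1\sigma\,\mathbb E\int(d_\sigma\varphi)(s)\cdot Z\,|D(s,Z)|\,ds .$$
By (4), (5) and (18), the first term is within $C\epsilon_\sigma+o(1)$ of $\partial_\theta J$.

Using the lift of $f$, define a diffeomorphism of the torus by $S_z(s)=f^{-1}(f(s)+\sigma Bz)$. It moves points by $O(\sigma|z|)$, and its Jacobian is bounded and equal to $1+O(\sigma|z|)$. The critic terms in $D(S_zs,-z)$ are exactly the opposites of those in $D(s,z)$. Expanding the reward gives
$$D(S_zs,-z)=-D(s,z)+O(\sigma^2|z|^2).$$
Substitute $(s,Z)\mapsto(S_Zs,-Z)$ in $\tilde H_\sigma$, and add the result to the original expression:
$$2\tilde H_\sigma=\frac1\sigma\,\mathbb E\int\Big[(d_\sigma\varphi)(s)-(d_\sigma\varphi)(S_Zs)\det DS_Z(s)\Big]\cdot Z\,|D(s,Z)|\,ds+O(\sigma).$$
By (H), the bracket is $O(\sigma|Z|)$. With (18), this gives $|\tilde H_\sigma|\le C\epsilon_\sigma+o(1)$. ∎

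**Proof of Corollary 5.2.** A quantile is $1$-Lipschitz for the uniform norm. The right-hand side of (3) therefore defines a $\gamma$-contraction of $C(\mathbb T^n)$, which has a unique fixed point $U_\sigma$. Applying (19) with the critic $V_0$ shows that this contraction moves $V_0$ by $o(1)$. Hence $U_\sigma\to V_0$ uniformly. Since $b^{1/2}=U_\sigma$, Theorem 5.1 applies with $\epsilon=0$. ∎

### A.7 Convergence to the worst policy

In the coordinate $u=s+\theta/(N-1)$, the exploratory dynamics is $u'=Nu+\sigma Z$, and the reward is
$$r_*\big(u+\sigma Z/(N-1)\big)+\cos\pi(\theta+\sigma Z).$$
The dynamics, the first term of the reward, and the density $d_\sigma\equiv1/(1-\gamma)$ do not depend on $\theta$. The second term adds a constant to $V_\sigma$ and $O(\sigma(1+|Z|))$ to the advantage, uniformly in $\theta$.

Thus $G^{\rm CAC}_\sigma(\theta)=G^{\rm CAC}_\sigma(0)+O(1)$ uniformly in $\theta$. Adding a constant to $r_*$ does not change its membership in $\mathcal R_+$. By Theorem 4.2, there is $\sigma_0>0$ such that
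$$G^{\rm CAC}_\sigma(\theta)\ge c\sigma^{-\beta}\qquad\text{for all }\theta\in[0,1],\ \sigma\le\sigma_0,$$
for both $R$ and $-R$.

Fix such a $\sigma$, and let $\mathcal F_k$ be the history up to the choice of $\theta_k$. The increment $\delta_k^+(a_k-\theta_k)$ has a bounded conditional second moment, and its conditional mean is
$$(1-\gamma)\sigma^2G^{\rm CAC}_\sigma(\theta_k)\ge c_1>0 .$$
Since the projection is nonexpansive,
$$\mathbb E\big[(1-\theta_{k+1})^2\mid\mathcal F_k\big]\le(1-\theta_k)^2-2c_1\alpha_k(1-\theta_k)+C\alpha_k^2 .$$
By the supermartingale convergence theorem [Robbins and Siegmund, 1971], almost surely $(1-\theta_k)^2$ converges and $\sum_k\alpha_k(1-\theta_k)<\infty$. As $\sum_k\alpha_k=\infty$, the limit is zero. This proves Corollary 6.1. ∎
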